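# Limit laws for wavelet estimators of conservative cascades

Claude

*Autonomous unpublished manuscript*

Two wavelet estimators of the structure function of a conservative cascade, one using a single scale and the other a ratio of consecutive scales, are known for the Haar wavelet to be consistent below a critical order $q^*$ and asymptotically normal below $q^*/2$. We study them at every order $q>0$, for every bounded, compactly supported wavelet and every generator that is not concentrated on two points. The ratio estimator is strongly consistent if and only if $q<q^*$, and weakly consistent if and only if $q\le q^*$. For $q\ge q^*$ it almost surely has no limit, and for $q>q^*$ it has no limit in probability. This proves a conjecture and answers a question of Resnick, Samorodnitsky, Gilbert and Willinger. Asymptotic normality, with random norming, holds up to and including $q^*/2$. For non-lattice generators we obtain the limit law at all larger orders. It is stable with index $q^*/q$ below $q^*$, Cauchy at $q^*$, and the shifted logarithm of a ratio of positive stable variables beyond $q^*$. All these limits are non-degenerate when $q\ne1$.

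*Keywords:* branching random walk; Cauchy distribution; conservative cascade; consistency; multifractals; stable laws; structure function; wavelets

## 1. Introduction

A *conservative cascade* spreads a unit mass over an interval by repeated halving. Each piece hands a random fraction $W$ of its mass to its left half and the remainder to its right half. Such measures have been used to model Internet traffic at small time scales (Feldmann *et al.* 1998). The law of the *generator* $W$ is encoded in the *structure function* $\tau(q)=1+\log_2\mathrm E W^q$, which one would like to estimate from a single realization.

Resnick *et al.* (2003) proposed two estimators based on the normalized sum $Z(q,l)$ of $q$th powers of the Haar coefficients at depth $l$:
$$\hat\tau_1(q,l)=\frac{\log_2Z(q,l)}{l},\qquad \hat\tau_2(q,l)=\log_2\frac{Z(q,l+1)}{Z(q,l)}.\tag{1.1}$$
They proved strong consistency for $q$ below a critical value $q^*$, asymptotic normality for $2q<q^*$, and convergence of $\hat\tau_1$ to a linear function for $q\ge q^*$. They left three problems open. They conjectured that $\hat\tau_2$ does not converge almost surely when $q>q^*$. They asked whether it might nevertheless be weakly consistent there. Finally, they called for a theory covering other wavelets, which are needed to filter trends.

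We settle these problems for all bounded, compactly supported wavelets, assuming only that $W$ is not concentrated on two points. Strong consistency of $\hat\tau_2$ holds exactly for $q<q^*$, and weak consistency exactly for $q\le q^*$. Beyond $q^*$ the estimator has no limit in probability, not even a random one.

We also extend the distribution theory. Normal limits hold for $2q\le q^*$. If the generator is non-lattice, as is every generator with infinite support, there are three further regimes. For $q^*/2<q<q^*$ the normalized error of $\hat\tau_2$ is asymptotically stable with index $q^*/q$. At the critical order, $l(\hat\tau_2-\tau)$ has a Cauchy limit, with no random norming. For $q>q^*$ the estimator itself has a non-degenerate limit law.

For cascades with independent weights, the corresponding time-domain theory is due to Ossiander and Waymire (2000). Bacry *et al.* (2010) allow the number of observed cascades to grow and also obtain the scaling exponents for general wavelets. Our first-order statement on $\hat\tau_1$ is the conservative counterpart of theirs. Ludeña and Soulier (2014) prove a central limit theorem for the ratio estimator in that setting, again below half the critical order.

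The closest probabilistic results concern the additive martingale of a branching random walk. Iksanov *et al.* (2020) found Gaussian, boundary and extremal regimes for its distance from its limit. Our subcritical rates are theirs, and we borrow their truncation argument. Chataignier (2024) identified the extremal limit as stable for branching Brownian motion, and Chen *et al.* (2024) obtained Gaussian and stable limits for Fourier coefficients of cascades. Barral *et al.* (2012) identified the stable limit of the supercritical partition function. The 1-stable laws of Maillard and Pain (2019), Buraczewski *et al.* (2021) and Chen and Pain (2026) describe convergence to the limit of the derivative martingale, whereas our Cauchy law concerns a single increment in depth. The two deep results we take as input are those of Aïdékon and Shi (2014) and Madaule (2017).

Two difficulties remain once these results are available. First, a general wavelet coefficient involves several subtrees and all finer scales, so $Z(q,l)$ is not a sum of conditionally independent terms. We deal with this by assigning each coefficient to the smallest dyadic interval containing its support. Second, the fluctuations of $Z(q,l+1)$ and $Z(q,l)$ might cancel in the ratio. We exclude this by a resampling inequality, valid for every $q\neq1$, which gives both the non-degeneracy of the limit laws and the almost sure divergence.

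Sections 2 and 3 describe the cascade and its coefficients, and Section 4 treats the associated branching random walk. The resampling inequality is proved in Section 5. The main results are Theorem 6.1, on consistency, and Theorem 7.1, on limit laws. Section 8 gives consequences for trends and confidence intervals, and Section 9 lists what remains open.

## 2. The cascade and its critical constants

Nodes of the binary tree are finite words $u$ in the letters $0,1$. We write $|u|$ for the depth of $u$, $u|i$ for its first $i$ letters, and $I(u)\subset[0,1]$ for the corresponding dyadic interval. The generator $W$ takes values in $[0,1]$ and satisfies $W\stackrel d=1-W$. Throughout the paper we assume that
$$|2W-1|\ \text{ is not almost surely constant.}\tag{2.1}$$
The excluded two-point generators have no finite critical order.

Let the $W(u0)$ be independent copies of $W$, and put $W(u1)=1-W(u0)$. The cascade is the random probability measure $\mu$ with
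$$\mu(u):=\mu(I(u))=\prod_{i=1}^{|u|}W(u|i).$$
It has no atoms, since $\mathrm E\sum_{|u|=l}\mu(u)^2=(2\mathrm EW^2)^l\to0$. Let $\mathcal F_l=\sigma\{W(u):|u|\le l\}$ and $\mathcal F_\infty=\bigvee_l\mathcal F_l$.

We call $W$ *non-lattice* if the finite values of $\log W$ are not almost surely contained in a set $x+h\mathbb Z$. A lattice generator has finite support, because $\max(W,1-W)\in[\frac12,1]$ can then take only finitely many values.

For $q,r>0$ put
$$c(q)=2\mathrm EW^q,\qquad\tau(q)=\log_2c(q),\qquad a_r(q)=\frac{c(rq)}{c(q)^r}.$$
By (2.1), $\tau$ is strictly convex, so $q\tau'(q)-\tau(q)$ is strictly increasing. This function is negative at $q=1$, and by Proposition 5.1 of Resnick *et al.* (2003) it vanishes at some $q^*\in(1,\infty)$. Hence $\tau(q)/q$ decreases strictly on $(0,q^*]$ and increases strictly afterwards. In particular,
$$a_r(q)<1\quad\text{if } r>1\text{ and }rq\le q^*.\tag{2.2}$$
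Define
$$\bar\tau(q)=\begin{cases}\tau(q),&q\le q^*,\\ q\tau(q^*)/q^*,&q\ge q^*,\end{cases}\qquad\qquad \gamma=\begin{cases}0,&2q<q^*,\\ 1/2,&2q=q^*,\\ 3/2,&2q>q^*,\end{cases}$$
and
$$\alpha=\min(2,q^*/q),\qquad\rho=a_\alpha(q)^{1/\alpha},\qquad\kappa_l=\rho^l\,l^{-\gamma/\alpha}.\tag{2.3}$$
Then $\rho=1$ if $q=q^*$, and $\rho<1$ otherwise. Jensen's inequality gives $a_r(q)\ge2^{1-r}$ for $r\ge1$. From this and the definitions,
$$\rho\ge2^{-1/2}\ \text{ if }q\le q^*,\qquad\quad\tau(q)+\log_2\rho=\bar\tau(q)\ \text{ if }q\ge q^*.\tag{2.4}$$

With $q$ fixed, write $c=c(q)$, $a_r=a_r(q)$ and
$$w(u)=\frac{\mu(u)^q}{c^{|u|}},\qquad M_n=M(q,n)=\sum_{|u|=n}w(u),\qquad Q_n=\sum_{|u|=n}w(u)^2.$$
The sequence $(M_n)$ is a positive martingale with mean 1. Its limit $M(q,\infty)$ is almost surely positive when $q<q^*$ (Resnick *et al.* 2003, Proposition 6.1). Note that $\sum_{|u|=n}w(u)^r=a_r^nM(rq,n)$, and that
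$$2^{1-q}/c\le M_{n+1}/M_n\le1/c\qquad\text{if }q\ge1.\tag{2.5}$$

If $F$ is a function of the weights, let $F[u]$ be the same function of the weights $W(uv)$ strictly below $u$. For $|u|=n$ these are independent copies of $F$, independent of $\mathcal F_n$. Set
$$T^nF=\sum_{|u|=n}w(u)F[u],\qquad T=T^1.$$
Then $T^nT^k=T^{n+k}$ and $\mathrm E(T^nF\mid\mathcal F_n)=M_n\mathrm EF$. If $0<r\le1$, or if $1\le r\le2$ and $\mathrm EF=0$, then
$$\mathrm E(|T^nF|^r\mid\mathcal F_n)\le2\,\mathrm E|F|^r\sum_{|u|=n}w(u)^r.\tag{2.6}$$
This is subadditivity in the first case and the inequality of von Bahr and Esseen (1965) in the second. For vectors we apply it coordinatewise.

Constants $C$ may depend on the generator, the wavelet and fixed exponents, but not on the depth.

## 3. Wavelet coefficients

Throughout, $\psi$ is a bounded real Borel function which vanishes outside $[0,N]$, for some integer $N\ge1$, and is not zero Lebesgue-almost everywhere. This includes all Daubechies wavelets. Put
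$$d_{-l,n}=2^{l/2}\int\psi(2^lx-n)\,\mu(\mathrm dx),\qquad Z(q,l)=2^{-ql/2}\sum_{n=0}^{2^l-N}|d_{-l,n}|^q,$$
an empty sum being zero. Thus we keep exactly those coefficients whose *window* $[n2^{-l},(n+N)2^{-l}]$ lies in $[0,1]$. For the Haar wavelet and $N=1$ this is the statistic of Resnick *et al.* (2003). The estimators are given by (1.1), and are set equal to 0 when undefined.

Let $Y_l=Z(q,l)/c^l$. The windows inside the closure of $I(u)$ contribute $w(u)Y_{l-|u|}[u]$ to $Y_l$. Therefore
$$\chi_j:=Y_j-TY_{j-1}\ge0,\qquad j\ge1,$$
is the contribution to $Y_j$ of the windows having $\frac12$ in their interior. Put
$$\chi_0=Y_0,\qquad\beta_j=\mathrm E\chi_j,\qquad b_l=\mathrm EY_l=\sum_{j\le l}\beta_j,\qquad b=\sum_{j\ge0}\beta_j.$$
The following decomposition is an instance of counting a branching process with a random characteristic, as in Nerman (1981).

**Proposition 3.1.** *For $0\le m\le l$,*
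$$Y_l=T^{l-m}Y_m+\sum_{j=m+1}^lT^{l-j}\chi_j\ \ge\ T^{l-m}Y_m.\tag{3.1}$$
*There is a constant $C_0$, and for every $r>0$ a constant $C$, such that*
$$Y_l\le C_0M_l,\qquad\mathrm E\chi_j^r\le C\,2^{-j}a_r^j.\tag{3.2}$$
*Moreover, $\beta_j\le C2^{-j}$ and $0<b<\infty$.*

**Proof.** Iterating $Y_j=TY_{j-1}+\chi_j$ gives (3.1).

A window at depth $l$ consists of $N$ dyadic intervals. Its contribution to $Y_l$ is at most $(N\|\psi\|_\infty)^q$ times the largest of their weights $w(u)$. Each interval belongs to at most $N$ windows, which proves the first bound in (3.2). The variable $\chi_j$ involves at most $N$ windows and $2N$ intervals. Since $\mathrm Ew(u)^r=2^{-j}a_r^j$ for $|u|=j$, the second bound follows. Taking $r=1$ gives $\beta_j\le C2^{-j}$ and $b<\infty$.

Now choose $l$ with $2^l\ge N$. Put $f(x)=\psi(2^lx)$, and let $f_u$ be the Lebesgue average of $f$ over $I(u)$. The mean of $\mu$ is Lebesgue measure, so $\mathrm E(\int f\,\mathrm d\mu\mid\mathcal F_k)=\sum_{|u|=k}\mu(u)f_u$. Summing the variances of the increments of this martingale yields
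$$\mathrm E\Big(\int f\,\mathrm d\mu\Big)^2=f_\emptyset^2+\operatorname{var}(W)\sum_u(\mathrm EW^2)^{|u|}(f_{u0}-f_{u1})^2.$$
The right-hand side vanishes only if $f=0$ almost everywhere. Hence $b\ge b_l>0$. □

In particular, each $Y_l$ is a bounded random variable.

## 4. The associated branching random walk

Delete the nodes of zero mass, and for the others put
$$V(u)=-q^*\log\mu(u)+|u|\log c(q^*),\qquad H_n(\theta)=\sum_{|u|=n}\mathrm e^{-\theta V(u)},\qquad H_n=H_n(1)=M(q^*,n).$$
This branching random walk never dies out, and it is supercritical by (2.1). The definition of $q^*$ gives
$$\mathrm E\sum_{|u|=1}\mathrm e^{-V(u)}=1,\qquad\mathrm E\sum_{|u|=1}V(u)\mathrm e^{-V(u)}=0.$$
Each node has at most two children, and displacements are at least $-h$, where $h=-\log c(q^*)>0$. Thus $\sum_{|u|=1}(1+V(u)^2)\mathrm e^{-V(u)}$ is bounded, which implies the integrability hypotheses of the three results quoted below. Statement numbers for Madaule (2017) refer to arXiv:1107.2543.

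**(A)** There is a random walk $(R_n)$ with $R_0=0$, whose steps have mean zero and finite positive variance, such that for measurable $g\ge0$,
$$\mathrm E\sum_{|u|=n}\mathrm e^{-V(u)}g(V(u|1),\dots,V(u|n))=\mathrm Eg(R_1,\dots,R_n).$$
With $\underline R_n=\min_{i\le n}R_i$ we have, for $x,y\ge0$ and $n\ge1$,
$$P[\underline R_n\ge-x]\le C(1+x)n^{-1/2},\tag{4.1}$$
$$P[\underline R_n\ge-x,\ R_n+x\le y]\le C(1+x)(1+y)^2n^{-3/2},\tag{4.2}$$
$$\sum_{k\ge0}P[\underline R_k\ge-x,\ R_k+x\le y]\le C(1+y)^2.\tag{4.3}$$
See Madaule (2017, Lemmas 4.1 and 4.3) and Aïdékon and Shi (2014, Lemmas 2.2 and 2.6).

**(B)** (Aïdékon and Shi 2014, Theorem 1.1.) We have $\sqrt n\,H_n\xrightarrow{P}D$, where $0<D<\infty$ almost surely. The variable $D$ is a constant multiple of the limit of the derivative martingale.

**(C)** (Madaule 2017, Theorem 1.1 and Proposition 2.1.) Suppose $W$ is non-lattice. The point process with atoms $V(u)-\frac32\log n+\log D$, $|u|=n$, converges in law for the vague topology, jointly with $D$, to a point process $\mathcal E$ independent of $D$. The process $\mathcal E$ is non-zero, and is obtained by attaching independent, identically distributed clusters to the points of a Poisson process with intensity proportional to $\mathrm e^x\mathrm dx$. Moreover, for $\theta>1$, $x\ge1$ and $n\ge2$,
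$$P[n^{3\theta/2}H_n(\theta)\ge\mathrm e^{\theta x}]\le C(1+x)\mathrm e^{-x}.\tag{4.4}$$

Splitting $H_n$ at depth $k$ in (B) gives
$$D=\sum_{|v|=k}\mathrm e^{-V(v)}D[v]\quad\text{a.s.}\tag{4.5}$$

**Proposition 4.1.** *We have $\mathrm EH_n^{1/2}\le C(n+1)^{-1/4}$ and $nH_n(2)\xrightarrow{P}0$. If $W$ is non-lattice and $\theta>1$, then $\mathrm EH_n(\theta)^{1/(2\theta)}\le C(n+1)^{-3/4}$.*

**Proof.** The maximal inequality for $(H_n)$ gives $P[\inf_uV(u)<-x]\le\mathrm e^{-x}$. For $t\ge1$ take $x=\log t$. By (A),
$$P[\sqrt nH_n>t]\le\mathrm e^{-x}+t^{-1}\sqrt n\,P[\underline R_n\ge-x]\le C(1+\log t)/t,$$
which proves the first claim. For fixed $x$, (4.2) gives
$$\mathrm E\big(H_n(2);\ \inf_uV(u)\ge-x\big)\le\mathrm E(\mathrm e^{-R_n};\ \underline R_n\ge-x)=O(n^{-3/2}),$$
which proves the second. The third follows by integrating (4.4). □

We shall twice use a consequence of Lévy's zero–one law. If $A_k\in\mathcal F_\infty$ is a decreasing sequence of events, then
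$$P(A_k\mid\mathcal F_k)\ge\epsilon>0\ \text{ a.s. for all }k\quad\Longrightarrow\quad P\Big(\bigcap_kA_k\Big)=1.\tag{4.6}$$
Indeed, $1_{A_j}=\lim_kP(A_j\mid\mathcal F_k)\ge\epsilon$ almost surely for each $j$.

Next we show that, at the critical order, a single interval infinitely often carries a fixed share of the total weight. This is close in spirit to Aïdékon and Shi (2014, Section 6) and Hu (2015). The estimate (4.7) below is known in sharper forms (Madaule 2016). We include a proof which also covers lattice generators.

**Proposition 4.2.** *There is $\delta>0$ such that, almost surely, $\max_{|u|=n}\mathrm e^{-V(u)}\ge\delta H_n$ for infinitely many $n$.*

**Proof.** For $x\ge0$, let $J$ count the nodes $u$ with $V(u)<-x$ all of whose strict ancestors have $V\ge-x$. The walk $R$ almost surely passes below $-x$, with overshoot at most $h$. Hence (A) gives
$$\mathrm e^{-x-h}\le\mathrm EJ\le\mathrm e^{-x}.$$
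Classify pairs of distinct counted nodes by their last common ancestor $v$. Given $\mathcal F_{|v|+1}$, the counts in the subtrees rooted at $v0$ and $v1$ are independent. The count in the subtree rooted at $vi$ has conditional mean at most $\mathrm e^{-x-V(vi)}\le\mathrm e^{h-x-V(v)}$. By (A) and (4.3),
$$\mathrm EJ(J-1)\le2\mathrm e^{2h-x}\sum_{n\ge0}\mathrm E\big(\mathrm e^{-(R_n+x)};\ \underline R_n\ge-x\big)\le C\mathrm e^{-x}.$$
Since $P[J\ge1]\ge(\mathrm EJ)^2/\mathrm EJ^2$, there is $c_1>0$ with
$$P[\inf_uV(u)<-x]\ge c_1\mathrm e^{-x},\qquad x\ge0.\tag{4.7}$$

Condition on $\mathcal F_k$, and apply (4.7) below each node $u$ of depth $k$, with $\mathrm e^{-x}=\mathrm e^{-V(u)}/H_k$. These numbers sum to 1. So, with conditional probability at least $1-\mathrm e^{-c_1}=:2\delta$, some node $v$ with $|v|\ge k$ has $\mathrm e^{-V(v)}\ge H_k$. By the maximal inequality, $\sup_{n\ge k}H_n\le H_k/\delta$ with conditional probability at least $1-\delta$. Both events occur with conditional probability at least $\delta$, and then the required inequality holds at $n=|v|\ge k$. Now apply (4.6). □

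## 5. A lower bound on the fluctuations

The next inequality says that consecutive scales cannot cancel each other's fluctuations.

**Proposition 5.1.** *Let $q\ne1$ and $0<\lambda\le1$. There are an integer $m$ and $\epsilon>0$ such that, for every $n\ge0$ and every $\mathcal F_n$-measurable random variable $G$,*
$$P\big[\,|Y_{n+m+1}-\lambda Y_{n+m}-G|\ge\epsilon\,Q_n^{1/2}\ \big|\ \mathcal F_n\big]\ge\epsilon\quad\text{a.s.}\tag{5.1}$$

**Proof.** *Step 1: no constant bounds all the $Y_l$.* Since $q\ne1$, the variable $W^q+(1-W)^q$ is a strictly monotone function of $|2W-1|$. By (2.1), $M_1$ is not constant. Its mean is 1, so $P[M_1>t]>0$ for some $t>1$. With positive probability $M_1[u]>t$ for all $|u|<n$, and then $M_n\ge t^n$. Choose $k$ with $b_k>0$. By (3.1), $\mathrm E(Y_{n+k}\mid\mathcal F_n)\ge b_kM_n$. Hence
$$\operatorname{ess\,sup}Y_l\to\infty.\tag{5.2}$$

*Step 2: resampling one subtree.* Replace the weights strictly below the node $01$ by an independent copy, and denote by $Y_l'$ the resulting value of $Y_l$. The measure changes only within $I(01)=[\frac14,\frac12)$. Fix $m_0$ with $N2^{-m_0}\le\frac14$. We claim that, for some $m\ge m_0$,
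$$\eta:=(Y_{m+1}-Y'_{m+1})-\lambda(Y_m-Y_m')$$
is not almost surely zero.

Otherwise $|Y_l-Y_l'|=\lambda^{l-m_0}|Y_{m_0}-Y'_{m_0}|\le K$ for all $l\ge m_0$, with $K$ a constant. By (3.1),
$$w(01)\,Y_{l-2}[01]\le Y_l\le K+Y_l'.$$
Take conditional expectations given the original weights strictly below $01$. Both $w(01)$ and $Y_l'$ are independent of these weights, and their means are $\frac14$ and $b_l$. We obtain $Y_{l-2}[01]\le4(K+b)$ almost surely for all $l\ge m_0$, contradicting (5.2). This proves the claim. Fix such an $m$, and note that $\eta$ is bounded and has mean zero.

*Step 3: resampling many subtrees.* Now resample, independently, the weights strictly below $u01$ for every $u$ of depth $n$. Let $X=Y_{n+m+1}-\lambda Y_{n+m}$, and let $X^*$ be its value after resampling. Given $\mathcal F_n$, these two variables have the same law.

A window of depth $n+m$ or $n+m+1$ has length at most $2^{-n}/4$. If its interior meets $I(u01)$, it lies in the closure of $I(u)$. Consequently
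$$X-X^*=\sum_{|u|=n}w(u)\eta_u,$$
where the $\eta_u$ are independent copies of $\eta$, independent of $\mathcal F_n$. The conditional second moment of this sum is $Q_n\mathrm E\eta^2$, and its conditional fourth moment is at most $3Q_n^2\mathrm E\eta^4$. The Paley–Zygmund inequality gives
$$P\big[(X-X^*)^2\ge\tfrac12Q_n\mathrm E\eta^2\ \big|\ \mathcal F_n\big]\ge\frac{(\mathrm E\eta^2)^2}{12\,\mathrm E\eta^4}.$$
Since $|X-X^*|\le|X-G|+|X^*-G|$, (5.1) follows. □

## 6. Estimation: the exact range of consistency

No lattice assumption is made in this section.

**Proposition 6.1.** *If $q<q^*$, then $Y_l\to bM(q,\infty)$ almost surely. If $q=q^*$, then $\sqrt l\,Y_l\xrightarrow{P}bD$.*

**Proof.** Let $q<q^*$. By (3.1),
$$Y_l=\sum_{j=0}^l\beta_jM_{l-j}+\sum_{j=0}^lT^{l-j}(\chi_j-\beta_j).$$
The first sum tends almost surely to $bM(q,\infty)$, by dominated convergence. Choose $r\in(1,2]$ with $rq<q^*$, so that $a_r<1$. By (2.6) and (3.2), the $j$th term of the second sum has $L_r$ norm at most $C2^{-j/r}a_r^{l/r}$. The second sum therefore has norm $O(a_r^{l/r})$, and tends to zero almost surely by the Borel–Cantelli lemma.

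Let $q=q^*$, so that $M_n=H_n$ and $Q_n=H_n(2)$. For fixed $m$, the variable $T^nY_m$ has conditional mean $b_mH_n$ and conditional variance $H_n(2)\operatorname{var}(Y_m)$ given $\mathcal F_n$. By (B) and Proposition 4.1, $\sqrt l\,T^{l-m}Y_m\xrightarrow{P}b_mD$. Subadditivity of the square root, the conditional Jensen inequality and Proposition 4.1 give
$$\mathrm E\Big(\sqrt l\sum_{j=m+1}^lT^{l-j}\chi_j\Big)^{1/2}\le C\sum_{j=m+1}^l\beta_j^{1/2}\Big(\frac l{l-j+1}\Big)^{1/4}\le C\sum_{j>m}2^{-j/2}j^{1/4},$$
where we used $l\le j(l-j+1)$. Let $m\to\infty$. □

**Theorem 6.1.** *Assume (2.1), and let $\psi$ be as in Section 3. As $l\to\infty$, the following hold.*

(i) *For every $q>0$, $\hat\tau_1(q,l)\to\bar\tau(q)$ almost surely.*

(ii) *If $q<q^*$, then $\hat\tau_2(q,l)\to\tau(q)$ almost surely.*

(iii) *If $q=q^*$, then $\hat\tau_2(q,l)\to\tau(q)$ in probability.*

(iv) *If $q\ge q^*$, then with probability one the sequence $\hat\tau_2(q,l)$ has no limit.*

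(v) *If $q>q^*$, then $\hat\tau_2(q,l)$ does not converge in probability to any real random variable.*

**Proof.** By Proposition 6.1 with any $q<q^*$, almost surely some coefficient is non-zero at every large depth. So, for all $q$ and all large $l$,
$$\hat\tau_1(q,l)=\tau(q)+l^{-1}\log_2Y_l,\qquad\hat\tau_2(q,l)=\tau(q)+\log_2(Y_{l+1}/Y_l).\tag{6.1}$$
Proposition 6.1 now gives (ii), (iii), and (i) for $q<q^*$.

*Proof of* (i) *for $q\ge q^*$.* We use a standard convexity argument; compare Molchan (1996). For $p<q^*$ we have $Z(q,l)^{1/q}\le Z(p,l)^{1/p}$, so $\limsup_l\hat\tau_1(q,l)\le q\tau(p)/p$. The function $q\mapsto\log Z(q,l)$ is convex, so for $p'<p<q^*$,
$$\liminf_l\hat\tau_1(q,l)\ge\tau(p)+(q-p)\frac{\tau(p)-\tau(p')}{p-p'}.$$
Let $p',p\uparrow q^*$. Both bounds tend to $\bar\tau(q)$, because $\tau'(q^*)=\tau(q^*)/q^*$.

*Proof of* (iv). The ratio $\max_{|u|=n}\mu(u)^q/\sum_{|u|=n}\mu(u)^q$ is non-decreasing in $q$. By Proposition 4.2, the stopping times
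$$\nu_k=\inf\{n\ge k:\ Q_n^{1/2}\ge\delta M_n\}$$
are almost surely finite. Take $m$ and $\epsilon$ from Proposition 5.1 with $\lambda=\rho$, and let
$$B_n=\big[\,|Y_{n+m+1}-\rho Y_{n+m}|\ge\epsilon\delta M_n\big].$$
Applying (5.1) with $G=0$ on each event $[\nu_k=n]$ gives $P(\bigcup_{n\ge k}B_n\mid\mathcal F_k)\ge\epsilon$. By (4.6), almost surely infinitely many $B_n$ occur. By (3.2) and (2.5), $Y_{n+m}\le C_0c^{-m}M_n$. Thus
$$\limsup_l|Y_{l+1}/Y_l-\rho|\ge\epsilon\delta c^m/C_0>0\quad\text{a.s.}\tag{6.2}$$
On the other hand, the Cesàro means of $\hat\tau_2(q,l)$ tend almost surely to $\bar\tau(q)$, by (i). So this is the only possible limit, finite or infinite. By (2.4) and (6.1), convergence to it means $Y_{l+1}/Y_l\to\rho$, which (6.2) excludes.

*Proof of* (v). We first show that
$$\lim_{K\to\infty}\limsup_lP[\,|\log(Y_l/M_l)|>K]=0.\tag{6.3}$$
The upper tail is controlled by (3.2). For the lower tail, fix $\epsilon>0$. Since $P[Y_k=0]\to0$, there are $k$ and $t>0$ with $P[Y_k<t]<\epsilon$. By Markov's inequality given $\mathcal F_n$, with probability at least $1-2\epsilon$ the nodes $u$ of depth $n$ with $Y_k[u]<t$ carry at most half of the weight $M_n$. In that case (3.1) and (2.5) give $Y_{n+k}\ge tM_n/2\ge tc^kM_{n+k}/2$. This proves (6.3).

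Suppose now that $\log(Y_{l+1}/Y_l)\xrightarrow{P}\Lambda$. Then $k^{-1}\log(Y_{l+k}/Y_l)\xrightarrow{P}\Lambda$ for every $k$. Put $\Delta_{l,k}=k^{-1}\log(M_{l+k}/M_l)$. By (6.3),
$$\lim_k\limsup_lP[\,|\Delta_{l,k}-\Lambda|>\epsilon]=0\qquad\text{for every }\epsilon>0.$$
The $\Delta_{l,k}$ are uniformly bounded, by (2.5). Hence $\Lambda$ is bounded, and $e_k:=\limsup_l\mathrm E|\Delta_{l,k}-\Lambda|\to0$. By (i), (2.4) and (6.3),
$$\frac1n\sum_{i=0}^{n-1}\Delta_{ik,k}=\frac{\log M_{nk}}{nk}\xrightarrow{P}\log\rho\qquad(n\to\infty).$$
It follows that $\mathrm E|\Lambda-\log\rho|\le e_k$ for every $k$, so $\Lambda=\log\rho$.

We finish by comparing expectations, as Resnick *et al.* (2003, Section 9) did for their auxiliary estimator $\hat\tau_3$. Fix $k$. By (3.1), $\mathrm E(Y_{l+k}/M_l)\ge b_k$. The ratio $Y_{l+k}/M_l$ is bounded by $C_0c^{-k}$. When $Y_l>0$ it is also at most $C_0Y_{l+k}/Y_l$, which tends in probability to $C_0\rho^k$. Therefore $b_k\le C_0\rho^k$ for every $k$. This is impossible, since $\rho<1$ and $b_k\uparrow b>0$. □

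**Remark 6.1.** For the Haar wavelet, part (iv) proves the conjecture at the end of Section 9 of Resnick *et al.* (2003), with divergence on a set of probability one and with $q^*$ included. Part (v) gives a negative answer to the question posed there.

## 7. Asymptotic distribution of the estimators

In this section we assume that
$$2q\le q^*\quad\text{or}\quad W\text{ is non-lattice}.\tag{7.1}$$
Put $\Theta=M(2q,\infty)$ if $2q<q^*$, and $\Theta=D$ otherwise. In either case $0<\Theta<\infty$ almost surely.

We write $X_l\Rightarrow S$ *(mixing)* if $(X_l,G)\Rightarrow(S,G)$ for every $\mathcal F_\infty$-measurable random vector $G$, with $S$ independent of $\mathcal F_\infty$. A random vector $S$ is *strictly $\alpha$-stable* if, for every $k$, the sum of $k$ independent copies has the law of $k^{1/\alpha}S$. Degenerate laws are allowed, so this class is closed under weak limits. On the line, a non-degenerate strictly stable law is centred normal if $\alpha=2$, and Cauchy, not necessarily centred, if $\alpha=1$.

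We begin with sums of conditionally independent terms. The argument follows Iksanov *et al.* (2020, Theorems 2.2, 2.3 and 2.5), and applies also when $\alpha\le1$.

**Proposition 7.1.** *Let $F$ be a bounded, vector-valued function of the weights, with $\mathrm EF=0$ if $q\le q^*$. Then*
$$\frac{T^nF}{\kappa_n\Theta^{1/\alpha}}\Rightarrow S_F\quad\text{(mixing)},$$
*where $S_F$ is strictly $\alpha$-stable.*

**Proof.** Suppose first that $2q\le q^*$. Then $Q_n/\kappa_n^2=n^\gamma M(2q,n)\xrightarrow{P}\Theta$. For $\theta>1$ consider the Lyapunov ratio
$$Q_n^{-\theta}\sum_{|u|=n}w(u)^{2\theta}=a_\theta(2q)^n\,\frac{M(2\theta q,n)}{M(2q,n)^\theta}.$$
If $2q<q^*$, choose $\theta$ with $2\theta q<q^*$; the ratio tends to zero by (2.2). If $2q=q^*$, choose $\theta=2$; the ratio equals $H_n(2)/H_n^2$ and tends to zero in probability, by (B) and Proposition 4.1. Hence the conditional characteristic function of $Q_n^{-1/2}T^nF$ given $\mathcal F_n$ converges in probability to that of a centred normal law with the covariance of $F$. Since $\mathcal F_n\uparrow\mathcal F_\infty$, the convergence is mixing.

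Suppose now that $2q>q^*$. Then $w(u)=\rho^{|u|}\mathrm e^{-V(u)/\alpha}$, so
$$\kappa_n^{-1}T^nF=\sum_{|u|=n}\mathrm e^{-x_u/\alpha}F[u],\qquad x_u=V(u)-\tfrac32\log n.$$
By (C), the point process of the $x_u$ converges in law to that of the $y_i-\log D$, where the $y_i$ are the atoms of $\mathcal E$. By (4.4), the sums $\sum_u\mathrm e^{-\theta x_u}$ are tight for each $\theta>1$. Thus $\min_ux_u$ is bounded below in probability, and $\sum_i\mathrm e^{-\theta y_i}<\infty$ almost surely.

Choose $r\in(\alpha,2]$, with $r\le1$ if $\alpha<1$. Let the $F_i$ be independent copies of $F$, independent of $(\mathcal E,D)$. By the inequalities behind (2.6), the series
$$S_F=\sum_i\mathrm e^{-y_i/\alpha}F_i$$
converges in $L_r$ conditionally on $\mathcal E$, and its sum does not depend on the order of the terms.

Let $\phi_K$ be continuous, with $1_{[-K,K]}\le\phi_K\le1_{[-K-1,K+1]}$. The marks $F[u]$ are independent of the positions, so
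$$\sum_{|u|=n}\phi_K(x_u)\mathrm e^{-x_u/\alpha}F[u]\Rightarrow D^{1/\alpha}\sum_i\phi_K(y_i-\log D)\,\mathrm e^{-y_i/\alpha}F_i.$$
As $K\to\infty$, the right-hand side tends in probability to $D^{1/\alpha}S_F$. Fix $\theta\in(1,r/\alpha)$. On the event $[\min_ux_u\ge-K]$, the part of $\kappa_n^{-1}T^nF$ omitted on the left has conditional $r$th moment at most
$$C\sum_{x_u>K}\mathrm e^{-rx_u/\alpha}\le C\mathrm e^{-(r/\alpha-\theta)K}\sum_u\mathrm e^{-\theta x_u}.$$
The omitted part therefore tends to zero in probability as $K\to\infty$, uniformly in $n$. Hence $\kappa_n^{-1}T^nF\Rightarrow D^{1/\alpha}S_F$.

The superposition of $k$ independent copies of $\mathcal E$ has the law of $\mathcal E$ shifted by $-\log k$. So $S_F$ is strictly $\alpha$-stable, and its characteristic function is $\mathrm e^{-\Psi}$, with $\Psi(st)=s^\alpha\Psi(t)$ for $s\ge0$.

To obtain mixing, write $T^nF=T^k(T^{n-k}F)$ and apply the convergence just proved below each node $v$ of depth $k$. Since $w(v)\kappa_{n-k}/\kappa_n\to\mathrm e^{-V(v)/\alpha}$, we get from (4.5)
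$$\mathrm E\big(\mathrm e^{\mathrm i\langle t,T^nF\rangle/\kappa_n}\mid\mathcal F_k\big)\to\prod_{|v|=k}\mathrm E\big(\exp\{-\mathrm e^{-V(v)}D[v]\Psi(t)\}\mid\mathcal F_k\big)=\mathrm E\big(\mathrm e^{-D\Psi(t)}\mid\mathcal F_k\big).$$
As $k$ is arbitrary, $(\kappa_n^{-1}T^nF,D,G)\Rightarrow(D^{1/\alpha}S_F,D,G)$ for every $\mathcal F_\infty$-measurable $G$, with $S_F$ independent of $\mathcal F_\infty$. Divide by $D^{1/\alpha}$. □

We now take account of the windows which straddle several subtrees.

**Proposition 7.2.** *If $q\le q^*$, then*
$$\frac{Y_{l+1}-Y_l}{\kappa_l\Theta^{1/\alpha}}\Rightarrow S\quad\text{(mixing)},\tag{7.2}$$
*where $S$ is strictly $\alpha$-stable, and is non-degenerate if $q\ne1$. If $q>q^*$, then*
$$\frac{(Y_l,\ Y_{l+1}/\rho)}{\kappa_lD^{1/\alpha}}\Rightarrow(S_0,S_1)\quad\text{(mixing)},\tag{7.3}$$
*where $(S_0,S_1)$ is strictly $\alpha$-stable, $S_0\stackrel d=S_1$, both coordinates are almost surely positive, and $S_1/S_0$ is not constant.*

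**Proof.** *Convergence.* Put $\xi_l=Y_{l+1}-Y_l-\beta_{l+1}$ if $q\le q^*$, and $\xi_l=(Y_l,Y_{l+1}/\rho)$ if $q>q^*$. For $j\ge1$ let
$$\zeta_j=\xi_j-T\xi_{j-1}=\begin{cases}\chi_{j+1}-\chi_j-\beta_{j+1}+\beta_jM_1,&q\le q^*,\\ (\chi_j,\ \chi_{j+1}/\rho),&q>q^*.\end{cases}$$
In the first case $\xi_l$ and $\zeta_j$ have mean zero. In both cases
$$\xi_l=T^{l-m}\xi_m+\sum_{j=m+1}^lT^{l-j}\zeta_j.\tag{7.4}$$

If $\alpha=2$, take $r=2$. Otherwise take $r\in(\alpha,2]$, with $r\le1$ if $\alpha<1$. The quantity $\omega:=a_r/(2\rho^r)$ equals $\frac12$ at $r=\alpha$, so we may choose $r$ with $\omega<1$. By (3.2), and the bound $\beta_j^r\le\mathrm E\chi_j^r$ for $r\ge1$,
$$\mathrm E|\zeta_j|^r\le C2^{-j}a_r^j=C\omega^j\rho^{rj}.\tag{7.5}$$

Let $p=\alpha/2\le1$. We have
$$\mathrm E\Big(\sum_{|u|=n}w(u)^r\Big)^{p/r}\le C\rho^{pn}(n+1)^{-\gamma/2}.\tag{7.6}$$
For $2q<q^*$ this is the inequality $\mathrm EQ_n^{1/2}\le(\mathrm EQ_n)^{1/2}=\rho^n$. For $2q\ge q^*$ the sum equals $\rho^{rn}H_n(r/\alpha)$, and (7.6) follows from Proposition 4.1.

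Combine (2.6), the conditional Jensen inequality, (7.5) and (7.6). For $1\le j\le l$ this gives
$$\mathrm E|T^{l-j}\zeta_j|^p\le C\omega^{jp/r}\rho^{pl}(l-j+1)^{-\gamma/2}\le C\kappa_l^p\,\omega^{jp/r}j^{\gamma/2}.$$
Since $p\le1$, (7.4) yields
$$\sup_{l>m}\mathrm E\Big|\frac{\xi_l-T^{l-m}\xi_m}{\kappa_l}\Big|^p\le C\sum_{j>m}\omega^{jp/r}j^{\gamma/2}\longrightarrow0\qquad(m\to\infty).\tag{7.7}$$

For fixed $m$, Proposition 7.1 gives $T^{l-m}\xi_m/(\kappa_l\Theta^{1/\alpha})\Rightarrow\rho^{-m}S_{\xi_m}$ (mixing). By (7.7), the laws of $\rho^{-m}S_{\xi_m}$ form a Cauchy sequence in the Prokhorov metric. They therefore converge to a strictly $\alpha$-stable law. Using (7.7) again, jointly with an arbitrary $\mathcal F_\infty$-measurable $G$, we see that $\xi_l/(\kappa_l\Theta^{1/\alpha})$ converges to this law in the mixing sense. This proves (7.3). It also proves (7.2), because $\beta_{l+1}=O(2^{-l})=o(\kappa_l)$ by (2.4).

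*Non-degeneracy.* Let $q\ne1$. Put $\lambda=1$ if $q\le q^*$, and $\lambda=\rho$ otherwise. Suppose that $(Y_{l+1}-\lambda Y_l)/(\kappa_l\Theta^{1/\alpha})$ tends in probability to a constant $s$. Choose non-negative $\mathcal F_n$-measurable variables $\Theta_n\xrightarrow{P}\Theta$. With $m$ and $\epsilon$ as in Proposition 5.1, put $G_n=s\kappa_{n+m}\Theta_n^{1/\alpha}$. For every $t>0$, (5.1) gives
$$\epsilon P[Q_n^{1/2}\ge t\kappa_n]\le P\big[\,|Y_{n+m+1}-\lambda Y_{n+m}-G_n|\ge\epsilon t\kappa_n\big]\to0.$$
Thus $Q_n^{1/2}/\kappa_n\xrightarrow{P}0$. For $2q\le q^*$ this contradicts $Q_n/\kappa_n^2\xrightarrow{P}\Theta$. For $2q>q^*$ it contradicts (C), because $Q_n^{1/2}/\kappa_n\ge\max_u\mathrm e^{-x_u/\alpha}$. Hence $S$ in (7.2), and $S_1-S_0$ in (7.3), are non-degenerate.

Finally, let $q>q^*$. Since $\kappa_{l+1}/\kappa_l\to\rho$, we have $S_0\stackrel d=S_1$. Their common law is non-negative, strictly stable and not concentrated at zero. Its Laplace transform is therefore $\exp(-Ct^\alpha)$ with $C>0$, and it has no atom at zero. If $S_1/S_0$ were constant, equality in law would force $S_1=S_0$, which we have excluded. □

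**Theorem 7.1.** *Assume (2.1), and let $\psi$ be as in Section 3. If $2q>q^*$, assume also that $W$ is non-lattice. All the convergences in law below are mixing.*

(i) *If $q<q^*$, then $l(\hat\tau_1(q,l)-\tau(q))\to\log_2(bM(q,\infty))$ almost surely, and*
$$\frac{M(q,\infty)}{\Theta^{1/\alpha}}\cdot\frac{\hat\tau_2(q,l)-\tau(q)}{\kappa_l}\Rightarrow\frac S{b\log2}.$$
*The limit is centred normal if $2q\le q^*$, and strictly stable with index $q^*/q\in(1,2)$ if $2q>q^*$. It is non-degenerate if $q\ne1$.*

(ii) *If $q=q^*$, then $l(\hat\tau_1(q,l)-\tau(q))+\frac12\log_2l\xrightarrow{P}\log_2(bD)$. There are constants $x_0\in\mathbb R$ and $\sigma_0>0$, depending only on the wavelet and the law of $W$, such that*
$$l\,(\hat\tau_2(q^*,l)-\tau(q^*))\Rightarrow x_0+\sigma_0\,\mathcal C,$$
*where $\mathcal C$ is a standard Cauchy variable.*

(iii) *If $q>q^*$, then, jointly,*
$$l\,(\hat\tau_1(q,l)-\bar\tau(q))+\frac{3q}{2q^*}\log_2l-\frac q{q^*}\log_2D\Rightarrow\log_2S_0,$$
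$$\hat\tau_2(q,l)\Rightarrow\bar\tau(q)+\log_2\frac{S_1}{S_0}.$$
*Here $S_0$ and $S_1$ are the positive stable variables of index $q^*/q$ in (7.3). The limit of $\hat\tau_2$ is non-degenerate and has mean $\bar\tau(q)<\tau(q)$.*

**Proof.** For $q\le q^*$, the assertions on $\hat\tau_1$ follow from (6.1) and Proposition 6.1. That proposition also gives $Y_{l+1}/Y_l\xrightarrow{P}1$, so
$$\hat\tau_2(q,l)-\tau(q)=(1+o_P(1))\,\frac{Y_{l+1}-Y_l}{Y_l\log2}.$$
For $q<q^*$, insert (7.2) and $Y_l\to bM(q,\infty)$.

For $q=q^*$ we have $\alpha=1$, $\kappa_l\Theta=l^{-3/2}D$ and $Y_l=(1+o_P(1))\,bDl^{-1/2}$. The factor $D$ cancels, leaving $l(\hat\tau_2-\tau)\Rightarrow S/(b\log2)$. Since $q^*>1$, this is a non-degenerate strictly 1-stable law, that is, a Cauchy law.

Part (iii) follows from (7.3), (6.1) and (2.4) by the continuous mapping theorem. The logarithm of a positive stable variable is integrable and $S_0\stackrel d=S_1$, which gives the mean. □

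**Remark 7.1.** For the Haar wavelet, $\chi_j=0$ for $j\ge1$, and so $\xi_l=T^l\xi_0$. The case $2q<q^*$ of part (i) then reduces to Proposition 8.2 of Resnick *et al.* (2003). The value $q=1$ cannot be included in the non-degeneracy assertion at this level of generality, since $\psi=1_{[0,1)}$ gives $Z(1,l)=1$. Nothing needs to be estimated there, as $\tau(1)=0$.

**Example 1.** Let $W$ be uniform on $[0,1]$, so that $q^*\approx3.311$. The order $q=2$, which corresponds to the wavelet energy, lies in the stable regime. Here $\alpha\approx1.66$, $\rho\approx0.943$ and $\gamma/\alpha\approx0.91$. The limit has infinite variance, although $a_2(2)=0.9<1$ and so the martingale $M(2,l)$ is bounded in $L_2$.

## 8. Trends and confidence intervals

Suppose that $\int x^i\psi(x)\,\mathrm dx=0$ for $0\le i<s$, where $s\ge1$. Adding to $\mu$ a polynomial density of degree less than $s$ leaves every retained coefficient unchanged. More general trends are asymptotically harmless.

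**Corollary 8.1.** *Let $\psi$ have $s\ge1$ vanishing moments, let $f\in C^s[0,1]$, and suppose that $q(s+1)>3/2$. Then, under their respective hypotheses, Theorems 6.1 and 7.1 hold at the order $q$ for the estimators computed from $\mu(\mathrm dx)+f(x)\,\mathrm dx$.*

**Proof.** Let $\tilde Z$ be the perturbed statistic, and put $p=\min(1,1/q)$. Taylor's formula gives $|\int\psi(2^lx-n)f(x)\,\mathrm dx|\le C2^{-l(s+1)}$. By subadditivity or Minkowski's inequality,
$$|\tilde Z(q,l)^p-Z(q,l)^p|\le C2^{lp(1-q(s+1))}.$$
By Theorem 6.1(i), almost surely $\log\tilde Z(q,l)-\log Z(q,l)=O(2^{-tl})$ for every $t$ with
$$0<t<t_0:=p\,\{\bar\tau(q)+q(s+1)-1\}.$$
If $q\le1$, then $\bar\tau(q)\ge0$, so $t_0>\frac12$. If $q\ge1$, put $q'=\min(q,q^*)$. Jensen's inequality gives $\bar\tau(q)/q=\tau(q')/q'\ge1/q'-1\ge1/q-1$, so $t_0\ge s\ge1$.

Thus both estimators change by $O(2^{-tl})$ for some $t>\frac12$. By (2.4), this is negligible in every assertion of the two theorems. □

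The norming in Theorem 7.1(i) depends on unknown quantities. One can avoid estimating it by splitting the data, as in the convex hull method of Kuchibhotla *et al.* (2024). Fix $k\ge1$ and put $K=2^k$. For each node $u$ of depth $k$, compute $\hat\tau_2(q,l)$ from the windows in the closure of $I(u)$ only. Let $\hat\tau_{(1)}\le\dots\le\hat\tau_{(K)}$ be the resulting values.

**Corollary 8.2.** *In addition to the hypotheses of Theorem 7.1, suppose that $P[W=0]=0$, $q<q^*$ and $q\ne1$. For $1\le i\le K/2$,*
$$P[\hat\tau_{(i)}\le\tau(q)\le\hat\tau_{(K+1-i)}]\to P[i\le B\le K-i],$$
*where $B$ is binomial with parameters $K$ and $\pi$. If $2q\le q^*$, then $\pi=\frac12$. Otherwise $1-q/q^*\le\pi\le q/q^*$.*

**Proof.** The factor $\mu(u)^q>0$ cancels in the ratio. The $K$ estimates are therefore the independent, identically distributed variables $\hat\tau_2(q,l-k)[u]$. The limit in Theorem 7.1(i) has no atoms. So each estimate exceeds $\tau(q)$ with probability tending to $\pi=P[S>0]$, and equals $\tau(q)$ with probability tending to zero. For a non-degenerate strictly stable law of index $\alpha\in(1,2]$, one has $1-1/\alpha\le\pi\le1/\alpha$ (Bertoin 1996, Section VIII.1). □

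For example, under these hypotheses the range of 16 block estimates has limiting coverage above $0.97$ whenever $q\le0.8q^*$.

## 9. Concluding remarks

Theorem 6.1 determines the range of consistency for all generators satisfying (2.1). Theorem 7.1 leaves out the lattice generators, all of finite support, at orders above $q^*/2$. In that case result (C) is not available, and we make no claim about limit laws for $\hat\tau_2$.

The indices and rates in Theorem 7.1 depend only on $\tau$, and are the same for all wavelets. The remaining parameters of the stable limits, including $x_0$ and $\sigma_0$, involve the wavelet and the clusters of $\mathcal E$. We have no closed form for them. Knowing them would allow wavelets to be compared for efficiency, and would lead to confidence intervals at $q^*$ itself.

Compact support is used both in (3.2) and in the resampling argument, so wavelets with unbounded support are not covered.
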